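# A Short Proof and a Correction of the Selection Guarantee for Functional Subspace Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional Subspace Clustering (FSC) groups functions by greedily regressing each one on deformed copies of the others. Bahadori, Kale, Fan and Liu (2015) state that it selects no false neighbor when its termination threshold exceeds $\cos\theta_\ell(1+\sqrt2\,r_\ell)$, where $\theta_\ell$ is a principal angle and $r_\ell$ a covering radius. Their proof treats each deformed subspace as a linear space. Under that reading, we prove the guarantee in a few lines, with the smaller and sharp threshold $\cos\theta_\ell$. The same lines cover all deformed subspaces if the angle is measured from the linear span. Read literally, without linearity, the published statement is false, and we give a counterexample with five functions and one nontrivial deformation. We also show that changing one denominator in the algorithm makes the published threshold valid in every case.

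## 1. Introduction

Subspace clustering algorithms link each sample to a few others that help to represent it. The basic correctness requirement is that no link joins two clusters. Bahadori et al. (2015) extended this approach to functions observed up to deformation. Their main theorem asserts that, for noiseless data, a sample in cluster $\ell$ selects neighbors only from its own cluster whenever the termination threshold satisfies

$$\epsilon>\cos\theta_\ell\,(1+\sqrt2\,r_\ell). \tag{1}$$

Their proof approximates each residual by a nearby sample, estimates the sample and the error separately, and controls the error through the covering radius.

In this paper, we show that no approximation is needed. Until a mistake is made, the residual lies in the span of the correct deformed subspace. The angle from that span bounds its correlation with any foreign function directly.

This argument also exposes a problem. A deformed subspace is a union of linear spaces, and it can be smaller than its span. The published proof does not distinguish the two. When they coincide, we obtain the published theorem with a better threshold (Section 3). **When they differ, the published theorem can fail (Section 4), so we do not prove it in its literal generality, and no proof can.** For that case we give three valid replacements, which change the angle, the covering radius, or the stopping test. The appendices contain all proofs, and none relies on an outside result.

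## 2. Related Work

**Greedy subspace clustering** FSC is a form of orthogonal matching pursuit (OMP). The observation that correct selections keep the residual in the correct span is standard. It underlies the analysis of OMP by Tropp (2004) and its use in subspace clustering by Dyer et al. (2013) and You et al. (2016, Section 3.2). We use the same induction. Those works compare the best correct candidate with the best incorrect one, which is why the clustering results involve the density of the data. FSC compares each candidate with a fixed threshold, so a bound on the incorrect candidates is enough. Our Corollary adapts the inradius bound of You et al. (2016, Lemma 2), and Proposition 1 uses the usual coherence estimate from the OMP literature.

**Clustering under deformations** The only earlier proof of the FSC guarantee that we know is that of Bahadori et al. (2015, Appendix B), which follows Dyer et al. (2013). We know of no earlier correction. Aeron and Kernfeld (2015) analyze a convex method for a related model, in which the subspaces are explicitly assumed to be invariant under the group. That assumption is the linear case below.

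## 3. The Selection Guarantee

We recall the model in Section 3.1 and the algorithm in Section 3.2, and state the results in Section 3.3.

### 3.1. Data Model

We work with real square-integrable functions on a compact interval. As in the original analysis, the deformations form a finite group $\mathcal D$ of linear maps. For $\ell=1,\dots,L$, let $W_\ell$ be the span of a finite set of basis functions, and put

$$S_\ell=\bigcup_{d\in\mathcal D}d(W_\ell),\qquad H_\ell=\operatorname{span}S_\ell .$$

The set $S_\ell$ is the *deformed subspace*. Every deformation maps it onto itself. Cluster $\ell$ is a finite set $\mathcal Y_\ell\subset S_\ell$ of nonzero, noiseless samples.

We call $S_\ell$ *linear* if $S_\ell=H_\ell$. This holds when $W_\ell$ is invariant under $\mathcal D$, but it does not follow from the group assumption.

### 3.2. Greedy Selection

Define the correlation

$$\rho(U,V)=\frac{|\langle U,V\rangle|}{\|U\|\,\|V\|},$$

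with $\rho=0$ if either argument is zero. An *atom* is a deformed sample $d(Y_j)$. Given $Y_i\in\mathcal Y_\ell$, we call the atom *foreign* if $Y_j$ belongs to another cluster.

To find the neighbors of $Y_i$, FSC (Algorithm 1 of Bahadori et al., 2015) sets $R=Y_i$ and repeats the following steps.

1. Among the atoms $d(Y_j)$ with $j\ne i$ and $j$ not yet selected, find an atom $Z$ maximizing $\rho(R,Z)$.
2. If there is no such atom, or if $\rho(R,Z)\le\epsilon$, stop. Otherwise select $Z$ and its index.
3. Set $R$ to $Y_i$ minus its orthogonal projection onto the span of the selected atoms.

### 3.3. Analysis

The published condition (1) involves the principal angle $\theta_\ell$ and covering radius $r_\ell$ given by

$$\cos\theta_\ell=\sup\{\rho(V,Z): V\in S_\ell,\ Z\in S_{\ell'},\ \ell'\ne\ell\},$$

$$r_\ell=\max_{Y_j\in\mathcal Y_\ell}\ \sup_{0\ne V\in S_\ell}\ \min_{Y\in\mathcal Y_\ell\setminus\{Y_j\}}\ \max_{d,d'\in\mathcal D}\sqrt{1-\rho(d(V),d'(Y))^2}.$$

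The original definition of $\theta_\ell$ also maximizes over deformations, which changes nothing for a group. The original formula for $r_\ell$ prints the norms in $\rho^2$ without squares, and we read it as the usual projective distance. Our comparisons with (1), including its refutation, need only $0\le r_\ell\le1$.

We also use the angle measured from the span:

$$\cos\hat\theta_\ell=\sup\{\rho(V,Z): V\in H_\ell,\ Z\in S_{\ell'},\ \ell'\ne\ell\}.$$

**Theorem.** *Let $Y_i\in\mathcal Y_\ell$. If $\epsilon\ge\cos\hat\theta_\ell$, then every neighbor that FSC selects for $Y_i$ belongs to $\mathcal Y_\ell$. In particular, if $S_\ell$ is linear, this holds whenever $\epsilon\ge\cos\theta_\ell$, and hence whenever (1) holds.*

The proof is in Appendix A. It uses neither the covering radius nor the self-expressive property of the data, and it does not decompose the residual.

No smaller function of the angle can replace $\cos\theta_\ell$. To see this, take the trivial group, orthonormal $e_1,e_2,e_3$, and $0<\mu<1$. Let $S_1=\operatorname{span}\{e_1,e_2\}$, with samples $e_1$ and $e_2\pm\frac\mu2e_1$. Let $S_2$ be the line through $z=\mu e_1+\sqrt{1-\mu^2}\,e_3$, with samples $\pm z$. Then $\cos\theta_1=\mu$, and for every $\epsilon<\mu$ the first neighbor of $e_1$ is foreign.

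For nonlinear $S_\ell$, we can keep the original angle if the atoms cover the whole span.

**Corollary.** *Let $0\le\hat r<1$. Suppose that every nonzero $V\in H_\ell$ has $\rho(V,A)\ge\sqrt{1-\hat r^2}$ for some atom $A$ from $\mathcal Y_\ell$. Then the conclusion of the Theorem holds for $\epsilon\ge\cos\theta_\ell/\sqrt{1-\hat r^2}$. If $\hat r\le8/9$, it therefore holds for $\epsilon>\cos\theta_\ell(1+\sqrt2\,\hat r)$.*

Alternatively, we can keep all the original definitions and alter the stopping test. Write the current residual as $R=Y_i-\sum_k\beta_kA_k$, where the $A_k$ are the selected atoms, and let

$$M=\|Y_i\|+\sum_k|\beta_k|\,\|A_k\|.$$

**Proposition 1.** *In step 2, replace $\|R\|$ by $M$ in the denominator of $\rho(R,Z)$. Then the conclusion of the Theorem holds whenever $\epsilon\ge\cos\theta_\ell$, and hence under (1), whether or not $S_\ell$ is linear.*

Both statements are proved in Appendix B. Since $M\ge\|R\|$, the modified algorithm makes the same selections as the original but may stop sooner.

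**Discussion** The published proof needs linearity as well. It notes that the residual lies in a span, and writes the normalized residual as a unit atom plus an error $E$. It then asserts that $E\in S_\ell$, and bounds $\|E\|$ by applying the covering radius of $S_\ell$ to the residual. Both steps treat an element of $H_\ell$ as an element of $S_\ell$. Once that is granted, the definition of $\theta_\ell$ applies to the residual itself, and the remaining estimates can be dropped.

## 4. Time Series with Reversal: A Counterexample

In this section, we show that (1) is not sufficient for the original algorithm when $S_\ell$ is nonlinear. We use a slightly tilted plane and its mirror image. Both are nearly horizontal, but together they span the vertical direction, where we place a second cluster.

Let $\mathcal D$ consist of the identity and time reversal $f(t)\mapsto f(-t)$ on $[-1,1]$. Choose orthonormal functions $e_1,e_2,e_3$, with $e_1,e_2$ even and $e_3$ odd. In these coordinates, reversal is $(x,y,z)\mapsto(x,y,-z)$.

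Fix $0<s\le1/3$ and an odd integer $N\ge3$. Put $c=\sqrt{1-s^2}$ and $h=\pi/(2N)$, and define the unit vectors

$$w^\pm(\varphi)=(\cos\varphi,\ c\sin\varphi,\ \pm s\sin\varphi).$$

Reversal exchanges $w^+(\varphi)$ and $w^-(\varphi)$. Let $G$ be the set of the $N$ odd multiples of $h$ in $(-\pi/2,\pi/2]$. It contains $h$, $-h$ and $\pi/2$. Set

$$W_1=\operatorname{span}\{e_1,\ ce_2+se_3\},\qquad \mathcal Y_1=\{w^+(\varphi):\varphi\in G\},$$

$$W_2=\operatorname{span}\{e_3\},\qquad \mathcal Y_2=\{e_3,-e_3\}.$$

These data satisfy the model of Bahadori et al. (2015). They are also self-expressive: each sample is a linear combination of the other samples in its cluster.

**Proposition 2.** *For these data, $\cos\theta_1=s$ and $r_1\le2h+2s$. For every $\epsilon\le c\cos2h$, the third neighbor that FSC selects for $w^+(h)\in\mathcal Y_1$ belongs to $\mathcal Y_2$, and its final coefficient is nonzero.*

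The proof is in Appendix C. For a concrete instance with five samples, take $N=3$, $s=1/10$ and $\epsilon=1/3$. Then

$$\cos\theta_1(1+\sqrt2\,r_1)\le\frac{1+\sqrt2}{10}<\epsilon<\frac{\sqrt{0.99}}2=c\cos2h .$$

Thus (1) holds and a false neighbor is selected.

Neither dense sampling nor a larger constant repairs the statement. As $s\to0$ and $N\to\infty$, both $\cos\theta_1$ and $r_1$ tend to $0$, while the failure occurs at thresholds tending to $1$.

## 5. Conclusion and Future Work

The FSC guarantee rests on a single fact: the residual stays in the span of the correct deformed subspace. For linear deformed subspaces, this gives the published theorem without the covering radius term. For nonlinear ones, the statement needs a correction such as those in Section 3.3.

Our results concern neighbor selection only. The false link in Section 4 has small weight, and it would be useful to know when spectral clustering succeeds in spite of such links.

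## A. Proof of the Theorem

Suppose that no foreign atom has been selected so far, as is true at the start. Then $R$ is a linear combination of $Y_i$ and atoms in $S_\ell$, so $R\in H_\ell$. Every foreign atom $Z$ therefore satisfies

$$\rho(R,Z)\le\cos\hat\theta_\ell\le\epsilon,$$

and step 2 cannot select it. By induction, no foreign atom is ever selected. If $S_\ell$ is linear, then $H_\ell=S_\ell$ and $\hat\theta_\ell=\theta_\ell$. ∎

## B. Proofs of the Corollary and Proposition 1

**Corollary** Let $P$ be the orthogonal projection onto $H_\ell$. For a unit vector $Z\in S_{\ell'}$ with $\ell'\ne\ell$, we have $\sup_{V\in H_\ell}\rho(V,Z)=\|PZ\|$. If $PZ\ne0$, apply the hypothesis to $V=PZ$ and scale the resulting atom $A\in S_\ell$ to unit length. Then

$$\|PZ\|\sqrt{1-\hat r^2}\le|\langle PZ,A\rangle|=|\langle Z,A\rangle|\le\cos\theta_\ell .$$

Hence $\cos\hat\theta_\ell\le\cos\theta_\ell/\sqrt{1-\hat r^2}$, and the Theorem applies.

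For the last assertion, note that $g(x)=(1+\sqrt2x)\sqrt{1-x^2}$ is log-concave on $[0,1)$, with $g(0)=1$ and $g(8/9)>\frac94\cdot\frac49=1$. So $g\ge1$ on $[0,8/9]$. ∎

**Proposition 1** If no foreign atom has been selected so far, then $Y_i$ and all the $A_k$ lie in $S_\ell$. For any foreign atom $Z$,

$$|\langle R,Z\rangle|\le|\langle Y_i,Z\rangle|+\sum_k|\beta_k|\,|\langle A_k,Z\rangle|\le\cos\theta_\ell\,M\|Z\|\le\epsilon M\|Z\|.$$

So the modified test rejects $Z$, and the claim follows by induction. ∎

## C. Proof of Proposition 2

**Angle and radius** The unit vectors of $S_1$ are the $w^\pm(\psi)$. Their correlation with $e_3$ is $s|\sin\psi|$, so $\cos\theta_1=s$.

Modulo $\pi$, the angles in $G$ are equally spaced with gap $2h$. After one is deleted, every $\psi$ is still within $2h$ of a remaining angle $\varphi$, modulo $\pi$. For any signs $\sigma,\tau$,

$$\|w^\sigma(\psi)-w^\tau(\varphi)\|\le|\psi-\varphi|+2s.$$

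For unit vectors, $\sqrt{1-\rho^2}$ is at most their Euclidean distance and is unchanged when either is negated. Hence $r_1\le2h+2s$.

We now follow the algorithm on $Y=w^+(h)$. All atoms are unit vectors, so each iteration maximizes the absolute inner product with the residual. Note that $h\le\pi/6$.

**First selection** We have

$$\langle Y,w^+(\varphi)\rangle=\cos(\varphi-h),\qquad \langle Y,w^-(\varphi)\rangle=c^2\cos(\varphi-h)+s^2\cos(\varphi+h).$$

The angle $\varphi=h$ is excluded, since it indexes $Y$ itself. Distinct $\varphi,\varphi'\in G$ satisfy $|\cos(\varphi-\varphi')|\le\cos2h$. So every available atom from $\mathcal Y_1$ has correlation at most $\cos2h$, except

$$a=w^-(-h)=(\cos h,\ -c\sin h,\ s\sin h),$$

whose correlation is $c^2\cos2h+s^2>\cos2h\ge\epsilon$. Foreign atoms have correlation $s\sin h\le1/6<\cos2h$. Thus $a$ is selected.

**Second selection** Since $Y=a+2c\sin h\,e_2$, the new residual is a nonzero multiple of

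$$u=e_2-\langle e_2,a\rangle a=e_2+(c\sin h)\,a,\qquad 0<\|u\|\le1 .$$

Direct computation gives

$$\begin{aligned}
\langle u,e_3\rangle&=cs\sin^2h,\\
\langle u,w^-(\varphi)\rangle&=c\sin\varphi+c\sin h\cos(\varphi+h)=c\cos h\sin(\varphi+h),\\
\langle u,w^+(\varphi)\rangle&=c\cos h\sin(\varphi+h)+2cs^2\sin^2h\sin\varphi .
\end{aligned}$$

For $\varphi\in G$, the angle $\varphi+h$ is an even multiple of $h$, whereas $\pm\pi/2$ are odd multiples. So $|\sin(\varphi+h)|\le\cos h$, with equality at $\varphi=\pi/2$. Also $cs\sin^2h<c\cos^2h$. The unique best atom is therefore

$$b=w^+(\pi/2)=(0,c,s).$$

Its index is unused, and $\rho(u,b)>c\cos^2h>\epsilon$. Thus $b$ is selected.

**Third selection** The vector

$$v=(-2cs\sin h,\ -s\cos h,\ c\cos h)$$

is orthogonal to $a$ and $b$, and $\|v\|^2=4c^2s^2\sin^2h+\cos^2h\le1$. Moreover,

$$\begin{aligned}
\langle v,e_3\rangle&=c\cos h,\\
\langle v,w^-(\varphi)\rangle&=-2cs\sin(\varphi+h),\\
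\langle v,w^+(\varphi)\rangle&=-2cs\sin h\cos\varphi .
\end{aligned}$$

The vectors $a$ and $b$ are independent and $\langle v,Y\rangle\ne0$, so the new residual is a nonzero multiple of $v$. Since $\cos h\ge\sqrt3/2>2s$, the foreign atoms $\pm e_3$ beat every atom from $\mathcal Y_1$. Their correlation with $v$ is at least $c\cos h>\epsilon$, so one of them is selected.

Finally,

$$Y=a+(2\sin h)\,b-(2s\sin h)\,e_3 .$$

The residual is now zero, so the algorithm stops. The foreign neighbor has a coefficient of absolute value $2s\sin h>0$. ∎
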